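\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\er}{\mathsf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ci}{C^{\mathrm{I}}}

\title{Wiretapped Oblivious Transfer with Correlated Erasures: The 1-Private Capacity to Within $9/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider 1-of-2 string oblivious transfer (OT) with $1$-privacy between honest-but-curious users over a memoryless symmetric erasure broadcast channel. Pei, Kang and Liu found the capacity when the erasures of the receiver Bob and the eavesdropper Eve are nonnegatively correlated. We prove new converses for negative correlation, valid for arbitrary interactive protocols. For all erasure probabilities, the capacity lies between an explicit rate $R^\star$ and $\frac98R^\star$. If Eve also learns Bob's erasure pattern, the capacity is exactly $R^\star$. For $\ell$-bit packets and an Eve without this knowledge, it is within one bit of $\ell R^\star$. We also give a protocol for general broadcast channels, and use it to show that the binary capacity strictly exceeds $R^\star$ on an open set of channels. The exact binary capacity remains undetermined in part of the negatively correlated regime.
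\end{abstract}

\section{Introduction}

In 1-of-2 string oblivious transfer (OT), Alice holds strings $K_0,K_1$ and Bob holds a choice bit $\Theta$. Bob must obtain $K_\Theta$ and nothing about the other string, while Alice must not learn $\Theta$. A noisy channel makes this possible against computationally unbounded users \cite{CK}. The largest string length per channel use is the OT capacity \cite{NW}. Ahlswede and Csisz\'ar \cite{AC} determined it for the erasure channel with honest-but-curious users. In their protocol, received symbols mask the chosen string and erased symbols mask the other one.

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD} added an eavesdropper Eve, who sees a second channel output and the public discussion. They found the capacity when the erasures of Bob and Eve are independent, and gave bounds when Eve is degraded. Pei, Kang and Liu \cite{PKL} studied $1$-privacy, in which nobody colludes with Eve, over the binary erasure symmetric broadcast channel (BESBC). Here Bob's symbol is erased with probability $\epsilon_1$. Eve's symbol is erased with probability $\epsilon_2$ when Bob's is erased, and with probability $\epsilon_3$ when it is not. With $p=1-\epsilon_1$, they proved
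\begin{align}
C\le\min\left\{\epsilon_1,\ p\epsilon_3,\ \tfrac12(p\epsilon_3+\epsilon_1\epsilon_2)\right\},\label{old}
\end{align}
with equality if $\epsilon_2\ge\epsilon_3$. They left the case $\epsilon_2<\epsilon_3$ open. There the ratio of (\ref{old}) to their closed-form lower bound \cite[Corollary 1]{PKL} is unbounded. We know of no later improvement for this channel. The recent results \cite{SC,KW} concern OT without an eavesdropper.

When $\epsilon_2<\epsilon_3$, Eve tends to see exactly the symbols that mask the unchosen string. Bob can protect that string by letting both masks depend on some of his received symbols, but the two masks must then share the secrecy of those symbols. The bound (\ref{old}) does not capture this tradeoff. A converse that does capture it has to compare the executions with $\Theta=0$ and $\Theta=1$. Alice cannot tell them apart, but Eve's output may be related to Alice's view differently in the two.

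We make the comparison through a fictitious eavesdropper whose erasures are independent of Bob's. Her output can be generated from Alice's view, so it behaves alike for both choices. This gives the following results for honest-but-curious users with $1$-privacy, where $R^\star$ is the rate defined in (\ref{Rstar}).
\begin{enumerate}
\item For all $\epsilon_1,\epsilon_2,\epsilon_3$, we have $R^\star\le C\le\frac98R^\star$. If the symbols are $\ell$-bit packets, the capacity is also within one bit of $\ell R^\star$.
\item If Eve is told Bob's erasure pattern, the capacity equals $R^\star$ for all $\epsilon_1,\epsilon_2,\epsilon_3$. For $\epsilon_2\ge\epsilon_3$ this is the rate of \cite{PKL}, attained against a stronger eavesdropper.
\item For fixed $\epsilon_1\ge\frac12$ and $0<\epsilon_3<1$, we determine $C$ to first order as $\epsilon_2\uparrow\epsilon_3$.
\item On an explicit open set of channels, $C>R^\star$. So Eve's ignorance of Bob's erasures can increase the capacity, which never happens for $\epsilon_2\ge\epsilon_3$.
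\end{enumerate}

Several ideas are borrowed. Auxiliary receivers were used in converses for key agreement by Gohari and Anantharam \cite{GA}. Lemma \ref{lem:res} refines the conditional mutual information bound of \cite{Mau,AC93} through a comparison with a conditionally independent source, in the spirit of Tyagi and Watanabe \cite{TW}. The overlapping masks and the secret bit that orders the two ciphertexts come from \cite{PKL}. The rate $R^\star$ is also implicit there, as Remark \ref{rem} explains. Reverse reconciliation for OT, in which Alice decodes two candidates for Bob's sequence, is due to Koyama and Watanabe \cite{KW}. Our protocol produces the second candidate differently and adds a layer common to both candidates.

\section{System Model}

We use the model of \cite{MDPD,PKL}. The inputs $K_0,K_1\in\{0,1\}^k$ and $\Theta\in\{0,1\}$ are independent and uniform, and $\bar\Theta=1-\Theta$. A discrete memoryless channel $P_{YZ|X}$ connects Alice to Bob and Eve.

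\begin{Def}
In a $(k,n)$ protocol, Alice uses the channel $n$ times. Before, between and after these uses, Alice and Bob exchange public messages. Each transmission depends on what its sender has seen and on private randomness. The number of rounds and the message alphabets are finite but otherwise unrestricted. The transcript is denoted by $F$.
\end{Def}

Both users follow the protocol. Alice's view $V_A$ consists of $(K_0,K_1,X^n,F)$ and her randomness. Bob's view $V_B$ consists of $(\Theta,Y^n,F)$ and his randomness. Eve's view is $V_E=(Z^n,F)$.

\begin{Def}
A rate $R$ is achievable with $1$-privacy if, for every $\tau>0$ and all large $n$, there is a $(k,n)$ protocol with $k/n\ge R-\tau$ and an estimate $\hat K$ computed from $V_B$ such that
\begin{align}
\Pr[\hat K\ne K_\Theta]\le\tau,\quad I(K_{\bar\Theta};V_B)\le\tau,\quad I(\Theta;V_A)\le\tau,\quad I(K_0,K_1,\Theta;V_E)\le\tau.\label{sec}
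\end{align}
The capacity is the supremum of the achievable rates.
\end{Def}

In the erasure channel with $\ell$-bit packets, $X\in\{0,1\}^\ell$, and each output is either $X$ or the erasure symbol $\er$. Let $S=1$ if $Y\ne\er$, and $S=0$ otherwise. For every input,
\begin{align*}
\Pr[S=0]=\epsilon_1,\qquad \Pr[Z=\er\mid S=0]=\epsilon_2,\qquad \Pr[Z=\er\mid S=1]=\epsilon_3.
\end{align*}
We write $C_\ell$ for the capacity. The BESBC is the case $\ell=1$, and $C=C_1$. We call Eve \emph{informed} if her channel output is $(Z,S)$, and write $\Ci_\ell$ for the resulting capacity. Clearly $\Ci_\ell\le C_\ell$.

Logarithms are binary. The binary entropy function is $h$, and $D(a\|b)$ is the divergence between Bernoulli laws with parameters $a$ and $b$. Distance means total variation distance. If two laws of $(A,T)$ are at distance $d$ and $A$ takes values in $\mathcal A$, then their values of $H(A|T)$ differ by at most
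\begin{align}
d\log|\mathcal A|+h(d).\label{cont}
\end{align}
Indeed, the two laws are mixtures with a common component of weight $1-d$, and revealing the component lowers the conditional entropy by at most $h(d)$.

\section{Capacity Results for the BESBC}

\subsection{Main Results}

Let $\rho=\min\{1,\epsilon_2/\epsilon_3\}$, with $\rho=1$ if $\epsilon_3=0$, and define
\begin{align}
R^\star=\min\left\{\epsilon_1,\ \frac{p\epsilon_3}{2-\rho},\ \frac12(p\epsilon_3+\epsilon_1\epsilon_2)\right\}.\label{Rstar}
\end{align}
All capacities below are for honest-but-curious users with $1$-privacy. We begin with the converse.

\begin{Theo}\label{th:up}
For all $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1]$ and $\ell\ge1$,
\begin{align}
C_\ell&\le\ell\min\left\{\epsilon_1,\ \frac{1+\rho}{2}\,p\epsilon_3,\ \frac12(p\epsilon_3+\epsilon_1\epsilon_2)\right\},\label{up1}\\
\Ci_\ell&\le\ell R^\star,\qquad C_\ell\le\ell R^\star+h(\epsilon_1).\label{up2}
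\end{align}
\end{Theo}
\begin{IEEEproof}
See Section \ref{sec:up}. We disclose the unchosen string and follow the remaining mutual information between $X^n$ and $Y^n$ as Eve's parameter $\epsilon_3$ is lowered to $\epsilon_2$.
\end{IEEEproof}

\begin{Theo}\label{th:low}
For all $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1]$ and $\ell\ge1$, we have $\Ci_\ell\ge\ell R^\star$.
\end{Theo}
\begin{IEEEproof}
See Section \ref{sec:low}.
\end{IEEEproof}

Since $\frac12(1+\rho)(2-\rho)=1+\frac12\rho(1-\rho)\le\frac98$, the two theorems combine into our main result.

\begin{Cor}\label{cor:main}
For all $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1]$ and $\ell\ge1$,
\begin{align*}
\Ci_\ell=\ell R^\star\qquad\text{and}\qquad \ell R^\star\le C_\ell\le\min\left\{\tfrac98\ell R^\star,\ \ell R^\star+1\right\}.
\end{align*}
\end{Cor}

For the binary channel, the next converse is sharper when the correlation is weak.

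\begin{Theo}\label{th:near}
Let $0<\epsilon_2<\epsilon_3<1$ and $\Delta=\epsilon_3-\epsilon_2$. Then
\begin{align}
C\le p\left[\epsilon_2+\frac{1.7\,\Delta^{3/2}}{\sqrt{\epsilon_2}}+D(\epsilon_3\|\epsilon_2)\right].\label{near}
\end{align}
In particular, for fixed $\epsilon_1\ge\frac12$ and $\epsilon_3\in(0,1)$, we have $C=p\epsilon_2+O(\Delta^{3/2})$ as $\epsilon_2\uparrow\epsilon_3$.
\end{Theo}
\begin{IEEEproof}
See Section \ref{sec:near}.
\end{IEEEproof}

\begin{Remark}\label{rem}
\normalfont These results compare with \cite{PKL} as follows.
\begin{enumerate}
\item For $\epsilon_2\ge\epsilon_3$ we have $\rho=1$, and Theorems \ref{th:up} and \ref{th:low} recover their capacity theorem.
\item The bound (\ref{up1}) with $\ell=1$ is strictly below (\ref{old}) whenever $\frac12<\epsilon_1<1$ and $0<\epsilon_2<\epsilon_3$.
\item The closed-form rate of \cite[Corollary 1]{PKL} comes from evaluating a max--min program at a corner of its feasible set \cite[Appendix B]{PKL}. That corner need not be optimal. In their notation, the point $\gamma_1=p$, $\gamma_1-\gamma_2=\min\{\epsilon_1,p/(2-\rho)\}$ gives $R^\star$. The main new content of Corollary \ref{cor:main} is therefore the converse.
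\item At $(\epsilon_1,\epsilon_2,\epsilon_3)=(0.9,0.1,0.9)$, their closed-form bounds give $0.01\le C\le0.09$. Ours give $0.0476\le C\le0.05$.
\item For $\epsilon_2<\epsilon_3$, our binary bounds meet if $\epsilon_2=0$ or $\epsilon_1\le1/(3-\rho)$. The second case can also be read off from their bounds.
\end{enumerate}
\end{Remark}

\subsection{Proof of Theorem \ref{th:up}}\label{sec:up}

Fix a protocol satisfying (\ref{sec}) with $\tau\le1$. We may assume that $X^n$ is uniform, independent of the inputs, and sent before any discussion. To see this, let Alice first send uniform packets. Whenever the original protocol calls for a channel input, she announces its bitwise sum with the corresponding uniform packet. Each new view is equivalent to the old view together with these sums. The sums are uniform and independent of the whole original execution, so (\ref{sec}) is unchanged, whether or not Eve is informed.

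Here and in Section \ref{sec:near} we drop the superscript $n$, and put
\begin{align*}
K=K_\Theta,\quad \bar K=K_{\bar\Theta},\quad G_0=(F,\Theta),\quad G_1=(F,\Theta,\bar K),\quad \zeta=1+k\sqrt{2\tau}.
\end{align*}
Constant multiples of $\zeta$ do not affect a bound on the rate as $n\to\infty$ and then $\tau\to0$.

For $t\in[0,1]$, let $Z_t$ be generated from $(X,Y)$ by Eve's channel with $\epsilon_3$ replaced by $t$. Since Eve is passive, we may identify $Z$ with $Z_{\epsilon_3}$. The output $W=Z_{\epsilon_2}$ has an erasure pattern that is independent of the execution. Define
\begin{align*}
\Phi_j(t)=I(X;Y|Z_t,G_j),\qquad j=0,1.
\end{align*}

Given the inputs and $(X,Y)=(x,y)$, a transcript $f$ has probability $a_f(k_0,k_1,x)\,b_f(\theta,y)$, with one factor for each user's messages. We extend the users' rules arbitrarily to histories of probability zero. These products then sum to one over $f$, even for pairs $(x,y)$ that the channel cannot produce. The product form has three consequences. First,
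\begin{align}
(K,\bar K)-(X,G_0)-(Y,Z_t)\label{markov}
\end{align}
is a Markov chain. Second, for $j=0,1$ there are nonnegative functions with
\begin{align}
\Pr[G_j=g\mid x,y,z]=\alpha_g(x)\beta_g(y),\qquad \sum_g\alpha_g(x)\beta_g(y)=1\ \text{ for all }(x,y).\label{rect}
\end{align}
Third, Bob's randomness is independent of $K$ given $(Y,G_0)$. Thus Fano's inequality and (\ref{sec}) give
\begin{align}
H(K|Y,G_0)\le\zeta,\qquad I(\bar K;Y,G_0)\le\zeta,\qquad I(K,\bar K;Z,G_0)\le\zeta.\label{basic}
\end{align}

\begin{Lem}\label{lem:res}
Let $j\in\{0,1\}$, and draw $\tilde X$ from $P_{X|Z_tG_j}$, conditionally independently of $(X,Y)$. Then
\begin{align*}
n\ell pt-\Phi_j(t)\ge D\big(P_{\tilde XYZ_t}\,\big\|\,P_{YZ_t}P_{X|Z_t}\big)\ge0.
\end{align*}
\end{Lem}
\begin{IEEEproof}
By (\ref{rect}), $P^\circ(x,y,z,g)=P(z)P(x|z)P(y|z)\alpha_g(x)\beta_g(y)$ is a probability law. The divergence of the law of $(\tilde X,Y,Z_t,G_j)$ from $P^\circ$ is the mean of
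\begin{align*}
\log\frac{P(z,g)P(x|z,g)P(y|z,g)}{P(z)P(x|z)P(y|z)\alpha_g(x)\beta_g(y)}.
\end{align*}
This is a function of $(x,z,g)$ plus a function of $(y,z,g)$. Its mean is therefore the same under the law of $(X,Y,Z_t,G_j)$. On the support of that law, it equals
\begin{align*}
\log\frac{P(x,y|z)}{P(x|z)P(y|z)}-\log\frac{P(x,y|z,g)}{P(x|z,g)P(y|z,g)}.
\end{align*}
So the divergence is $I(X;Y|Z_t)-\Phi_j(t)=n\ell pt-\Phi_j(t)$. Discarding $G_j$ cannot increase it.
\end{IEEEproof}

\begin{Lem}\label{lem:swap}
For $T=X$ and for $T=W$, we have $H(\bar K|T,G_0)\le H(K|T,G_0)+\zeta$.
\end{Lem}
\begin{IEEEproof}
By Pinsker's inequality and $I(\Theta;V_A)\le\tau$, the laws of $V_A$ given $\Theta=0$ and $\Theta=1$ are within distance $\sqrt{2\tau}$. The same holds for $(K_0,K_1,T,F)$, which is obtained from $V_A$ with independent noise. By (\ref{cont}),
\begin{align*}
H(K_i|T,F,\Theta=1-i)\le H(K_i|T,F,\Theta=i)+\zeta.
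\end{align*}
Average over $i=0,1$.
\end{IEEEproof}

\begin{Lem}\label{lem:master}
The protocol satisfies
\begin{align}
k&\le\Phi_1(\epsilon_3)+2\zeta,\label{m1}\\
k&\le n\ell p\epsilon_3-\Phi_1(\epsilon_3)+\Phi_1(\epsilon_2)+3\zeta.\label{m2}
\end{align}
\end{Lem}
\begin{IEEEproof}
By (\ref{basic}) and (\ref{markov}),
\begin{align}
H(K|Z_t,G_j)\le I(K;Y|Z_t,G_j)+\zeta\le\Phi_j(t)+\zeta.\label{key}
\end{align}
Since $H(K|Z,G_1)\ge k-\zeta$, this gives (\ref{m1}). Together with Lemma \ref{lem:swap}, it also gives
\begin{align}
H(\bar K|W,G_0)\le\Phi_0(\epsilon_2)+2\zeta.\label{wbound}
\end{align}
Next, expand $I(X,\bar K;Y|Z_t,G_0)$ in two ways and use (\ref{markov}) to get
\begin{align}
H(\bar K|Z_t,G_0)=\Phi_0(t)-\Phi_1(t)+H(\bar K|Y,Z_t,G_0).\label{split}
\end{align}
The last term does not depend on $t$, because $t$ only controls an independent thinning of symbols already contained in $Y$. Subtracting (\ref{split}) at $t=\epsilon_2$ from (\ref{split}) at $t=\epsilon_3$ and using (\ref{wbound}), we obtain
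\begin{align*}
k-\zeta\le H(\bar K|Z,G_0)\le\Phi_0(\epsilon_3)-\Phi_1(\epsilon_3)+\Phi_1(\epsilon_2)+2\zeta.
\end{align*}
Finally, $\Phi_0(\epsilon_3)\le n\ell p\epsilon_3$ by Lemma \ref{lem:res}.
\end{IEEEproof}

\emph{The terms already present in (\ref{old}).}
We include the argument, which follows \cite{AC,MDPD}, in order to cover packets. By (\ref{markov}) and (\ref{basic}), $H(K|X,G_0)\le\zeta$. Lemma \ref{lem:swap} then gives $H(\bar K|X,G_0)\le2\zeta$. Hence
\begin{align*}
k&\le H(\bar K|Y,G_0)+\zeta\le H(X|Y)+3\zeta=n\ell\epsilon_1+3\zeta,\\
2k&\le H(K,\bar K|Z,G_0)+\zeta\le H(X|Z)+4\zeta=n\ell(p\epsilon_3+\epsilon_1\epsilon_2)+4\zeta.
\end{align*}
Also, (\ref{m1}) and Lemma \ref{lem:res} give $k\le n\ell p\epsilon_3+2\zeta$. This proves the theorem when $\rho=1$. From now on $\epsilon_2<\epsilon_3$, and only the middle terms of (\ref{Rstar}) and (\ref{up1}) remain.

\emph{Proof of (\ref{up1}).}
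Add (\ref{m1}) and (\ref{m2}), and bound $\Phi_1(\epsilon_2)$ by Lemma \ref{lem:res}. The result is
\begin{align*}
2k\le n\ell p(\epsilon_3+\epsilon_2)+5\zeta=n\ell(1+\rho)p\epsilon_3+5\zeta.
\end{align*}

\emph{Proof of (\ref{up2}).}
Put $\Psi_j(t)=I(X;Y|S,Z_t,G_j)=H(Y|S,Z_t,G_j)$. We claim that
\begin{align}
\Psi_0(\epsilon_3)-\Psi_0(\epsilon_2)\le n\ell p(\epsilon_3-\epsilon_2),\qquad \Psi_1(\epsilon_2)\le\rho\,\Psi_1(\epsilon_3).\label{han}
\end{align}
Let $\mathcal D=\{i:S_i=1,Z_i=\er\}$. Form $\mathcal T$ by keeping each element of $\mathcal D$ independently with probability $1-\rho$. We may realize $W$ as $Z$ with the symbols in $\mathcal T$ restored. Given $(S,W)$, the output $Z$ is independent of $(X,G_j)$. Therefore
\begin{align*}
\Psi_j(\epsilon_3)=H(X_{\mathcal D}|S,Z,G_j),\qquad \Psi_j(\epsilon_2)=H(X_{\mathcal D\setminus\mathcal T}|X_{\mathcal T},\mathcal T,S,Z,G_j).
\end{align*}
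The difference is at most $\ell\,\E|\mathcal T|$, which is the first claim. The second is an instance of Shearer's inequality \cite{CGFS}. For fixed values of $(S,Z,G_1)$ and $\mathcal T$, the chain rule gives
\begin{align*}
H(X_{\mathcal D\setminus\mathcal T}|X_{\mathcal T})\le\sum_{i\in\mathcal D\setminus\mathcal T}H\big(X_i\,\big|\,X_{\mathcal D\cap\{1,\dots,i-1\}}\big),
\end{align*}
and the right side averages over $\mathcal T$ to $\rho H(X_{\mathcal D})$.

Now let $\Lambda_0=I(\bar K;S,Z,G_0)$ and $\Lambda_1=I(K;S,Z,G_1)$, so that $\Lambda_0+\Lambda_1=I(K,\bar K;S,Z,G_0)$. Since $S$ is a function of $Y$, both (\ref{key}) and (\ref{split}) remain true with $S$ added to the conditioning and $\Psi_j$ in place of $\Phi_j$. Thus $k-\Lambda_1\le\Psi_1(\epsilon_3)+\zeta$, and
\begin{align*}
k-\Lambda_0&=H(\bar K|S,W,G_0)+\Psi_0(\epsilon_3)-\Psi_0(\epsilon_2)-\Psi_1(\epsilon_3)+\Psi_1(\epsilon_2)\\
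&\le n\ell p\epsilon_3-(1-\rho)\Psi_1(\epsilon_3)+2\zeta.
\end{align*}
The inequality uses (\ref{han}) and $H(\bar K|S,W,G_0)\le n\ell p\epsilon_2+2\zeta$, which follows from (\ref{wbound}) and Lemma \ref{lem:res}. Eliminating $\Psi_1(\epsilon_3)$ yields
\begin{align*}
(2-\rho)k\le n\ell p\epsilon_3+I(K,\bar K;S,Z,G_0)+3\zeta.
\end{align*}
If the protocol is secure against an informed Eve, the mutual information is at most $\zeta$. In any case it is at most $\zeta+H(S)=\zeta+nh(\epsilon_1)$. This proves both parts of (\ref{up2}).

\subsection{Proof of Theorem \ref{th:low}}\label{sec:low}

We apply Theorem \ref{th:gen} of the next section, with $(Z,S)$ as Eve's output, $X$ uniform and $V$ constant. Assume $R^\star>0$, and let $m=\min\{\epsilon_1,p/(2-\rho)\}$. Under the test channel $P_b$, Bob gives each position a label $Q$, using only $S$ and private randomness, as follows.
\begin{center}
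\begin{tabular}{c|cccc}
Label $Q$&$b$&$1-b$&common&unused\\\hline
Probability&$m$&$m$&$p-m$&$\epsilon_1-m$\\
Bob's symbol&received&erased&received&erased\\
$U$&$X$&constant&$X$&constant\\
$U'$&constant&$X$&$X$&constant
\end{tabular}
\end{center}
The law of $(X,Q)$ does not depend on $b$. For both values of $b$,
\begin{align}
(R_1,R_2,R_3,R_4)=\ell\,\big(m,\ p\epsilon_3,\ (p-m)\epsilon_3+m\epsilon_2,\ p\epsilon_3+m\epsilon_2\big).\label{four}
\end{align}
Clearly $R_1,R_2\ge\ell R^\star$. Since $\epsilon_2\ge\rho\epsilon_3$,
\begin{align*}
R_3/\ell\ge p\epsilon_3-m(1-\rho)\epsilon_3\ge\frac{p\epsilon_3}{2-\rho}.
\end{align*}
If $m=\epsilon_1$, then $R_4/(2\ell)$ is the last term of (\ref{Rstar}). Otherwise $R_4/(2\ell)\ge\frac12(p+m\rho)\epsilon_3=p\epsilon_3/(2-\rho)$. Hence $\Ci_\ell\ge\ell R^\star$.

\subsection{Proof of Theorem \ref{th:near}}\label{sec:near}

Take $\ell=1$, and assume $p>0$, since otherwise $C=0$. We sharpen the use of (\ref{m2}) by bounding the derivative of $\Phi_1$ from below. For $t\in[\epsilon_2,\epsilon_3]$, put
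\begin{align*}
\delta(t)=t-\frac{\Phi_1(t)}{np}\ge0,\qquad \omega(t)=\log\frac{t(1-\epsilon_2)}{(1-t)\epsilon_2}\ge0.
\end{align*}
The support of the joint law is constant on this interval, so $\delta$ is smooth. Fix $t$, let $\mathcal D=\{i:S_i=1,Z_{t,i}=\er\}$, and take $\tilde X$ from Lemma \ref{lem:res} with $j=1$. Define
\begin{align*}
a=\frac1{npt}\,\E\big|\{i\in\mathcal D:\tilde X_i=Y_i\}\big|=\frac1{npt}\,\E\sum_{i\in\mathcal D}P(X_i|Z_t,G_1).
\end{align*}
Under $P_{YZ_t}P_{X|Z_t}$, the input bits in $\mathcal D$ are independent and uniform given $(Y,Z_t)$. Also $\E|\mathcal D|=npt$. By subadditivity and concavity of entropy, the divergence in Lemma \ref{lem:res} is therefore at least $npt(1-h(a))$. With Pinsker's inequality,
\begin{align}
\delta(t)\ge t(1-h(a))\ge\frac{t(2a-1)^2}{2\ln2}.\label{agree}
\end{align}

We have $\Phi_1(t)=H(X|Z_t,G_1)-H(X|Y,Z_t,G_1)$, and the second term does not depend on $t$. Let $O_i$ consist of $G_1$ and all coordinates of $Z_t$ except the $i$th. Raising $t$ in coordinate $i$ moves probability from $Z_{t,i}=X_i$ to $Z_{t,i}=\er$ on the event $S_i=1$. Hence
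\begin{align*}
\Phi_1'(t)=\sum_i\sum_{x,o}\Pr[X=x,O_i=o,S_i=1]\,\log\frac{P(x|o,Z_{t,i}=x_i)}{P(x|o,Z_{t,i}=\er)}.
\end{align*}
Let $q$ and $\bar q$ be the probabilities of $Z_{t,i}=\er$ given $(X,O_i)=(x,o)$ and given $(X_i,O_i)=(x_i,o)$, respectively. Both lie in $[\epsilon_2,t]$. By Bayes' rule, the logarithm equals
\begin{align*}
\log\frac1{P(x_i|o,Z_{t,i}=\er)}+\log\frac{(1-q)\bar q}{q(1-\bar q)},
\end{align*}
and the second term is at least $-\omega(t)$. Given $S_i=1$, the event $i\in\mathcal D$ has probability $t$ and is independent of $(X,O_i)$. So Jensen's inequality gives
\begin{align*}
\Phi_1'(t)\ge\frac1t\,\E\sum_{i\in\mathcal D}\log\frac1{P(X_i|Z_t,G_1)}-np\,\omega(t)\ge np\left[\log\frac1a-\omega(t)\right].
\end{align*}
Now use $\log(2a)\le(2a-1)/\ln2$, (\ref{agree}) and $\sqrt{2/\ln2}<1.7$. With $c=1.7/\sqrt{\epsilon_2}$, we get
\begin{align*}
\delta'(t)\le\log(2a)+\omega(t)\le c\sqrt{\delta(t)}+\omega(t).
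\end{align*}

The function $u(t)=\delta(t)+\int_t^{\epsilon_3}\omega(s)\,ds$ thus satisfies $u'\le c\sqrt u$. Integrating from $\epsilon_2$ to the first point at which $u\ge u(\epsilon_3)$ shows that $u(\epsilon_3)-u(\epsilon_2)\le c\Delta\sqrt{u(\epsilon_3)}$. Since $\int_{\epsilon_2}^{\epsilon_3}\omega(s)\,ds=D(\epsilon_3\|\epsilon_2)$, this reads
\begin{align}
\delta(\epsilon_3)-\delta(\epsilon_2)\le c\Delta\sqrt{\delta(\epsilon_3)}+D(\epsilon_3\|\epsilon_2).\label{growth}
\end{align}
For $r=(k-3\zeta)/(np)$, Lemma \ref{lem:master} gives
\begin{align*}
r\le\epsilon_3-\delta(\epsilon_3),\qquad r\le\epsilon_2+\delta(\epsilon_3)-\delta(\epsilon_2).
\end{align*}
If $\delta(\epsilon_3)\ge\Delta$, the first inequality gives $r\le\epsilon_2$. Otherwise the second and (\ref{growth}) give $r\le\epsilon_2+c\Delta^{3/2}+D(\epsilon_3\|\epsilon_2)$. This proves (\ref{near}).

Finally, if $\epsilon_1\ge\frac12$, then $C\ge R^\star=p\epsilon_3/(2-\rho)\ge p\epsilon_2$. Since $D(\epsilon_3\|\epsilon_2)=O(\Delta^2)$, the expansion follows.

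\section{Extensions Beyond the BESBC}

Consider any channel $P_{YZ|X}$ with finite alphabets. Choose an input law $P_X$ and two test channels $P_b(q,v,u|y)$, $b\in\{0,1\}$, with finite alphabets. We also write $P_b$ for the joint law $P_X(x)P_{YZ|X}(y,z|x)P_b(q,v,u|y)$. Call the choice \emph{admissible} if $(X,Q,V)$ has the same law under $P_0$ and $P_1$. Under $P_b$, draw one more variable $U'$ from $P_{1-b}(u|X,Q,V)$, independently of all the others given $(X,Q,V)$. Thus $U'$ is what Bob might have held had he used the other test channel. Define, under $P_b$,
\begin{align*}
R_1&=I(U';X|Q,V,Y),\\
R_2&=I(V,U;X|Q)-I(V,U;Z|Q),\\
R_3&=I(V,U';X|Q)-I(V,U';Z|Q),\\
R_4&=I(V,U,U';X|Q)-I(V,U,U';Z|Q).
\end{align*}

\begin{Theo}\label{th:gen}
For every admissible choice, the wiretapped OT capacity of $P_{YZ|X}$ with $1$-privacy and honest-but-curious users is at least
\begin{align*}
\min_{b\in\{0,1\}}\min\{R_1,R_2,R_3,R_4/2\}.
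\end{align*}
\end{Theo}
\begin{IEEEproof}
Let $R>0$ be below this minimum. Put $k=\lfloor nR\rfloor$ and $\sigma=n^{2/3}$, and let $H_j$ be the value of $H(U|X,Q,V)$ under $P_j$. Every hash function below is chosen by Alice, independently and uniformly among all functions with the stated output length, and is announced publicly.
\begin{enumerate}
\item Alice sends $X^n$, drawn i.i.d.\ from $P_X$. Bob draws a uniform bit $B$ and passes $Y^n$ through the test channel $P_B$. He obtains $(Q^n,V^n,U^n)$ and announces $Q^n$.

\item Bob sends a hash $\phi(V^n)$ of length $\lceil nH(V|X,Q)+\sigma\rceil$. Alice decodes $V^n$.

\item For $j=0,1$, Alice chooses a hash function $\phi_j$ of output length $\lceil nH_j+\sigma\rceil$, and Bob sends a string $M_j$ of that length. He sends the first $\max\{0,\lfloor nH_j-\sigma\rfloor\}$ bits at once, and the others one at a time.

Before each of these later bits, Alice computes the probability that the next bit of $\phi_j(\tilde U^n)$ is $1$, given that the earlier bits are those Bob has sent. Here $\tilde U^n$ has law $\prod_iP_j(u_i|X_i,Q_i,V_i)$. She uses $\frac12$ if the condition has probability zero. She announces the result, rounded to $\lceil n^{1/6}\rceil$ binary places.

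If $j=B$, Bob sends $M_j=\phi_j(U^n)$. If $j\ne B$, he draws the initial bits uniformly and each later bit with the announced probability. Alice decodes a sequence $U_j^n$ from $M_j$, using the law $P_j$.

\item Alice chooses hash functions $\psi_0,\psi_1$ of output length $k$ and computes $T_j=\psi_j(V^n,U_j^n)$. Bob computes $T_B$ as $\psi_B(V^n,U^n)$.

\item The users repeat Steps 1--4 independently with blocklength $\lceil\sqrt n\rceil$ and with Bob's bit fixed to $0$. They take the first bit of the resulting $T_0$ as a key $\kappa$. Bob sends $J\oplus\kappa$, where $J=B\oplus\Theta$ and $B$ is the bit of the first run.

\item Using the masks of the first run, Alice sends $K_0\oplus T_J$ and $K_1\oplus T_{1\oplus J}$. Bob removes the mask $T_B$ from $K_\Theta$.
\end{enumerate}
The protocol uses the channel $n+o(n)$ times. Appendix \ref{app:gen} shows that it satisfies (\ref{sec}) for every $\tau>0$ and all large $n$.
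\end{IEEEproof}

On the BESBC, a nonconstant $V$ can give rates that are impossible against an informed Eve.

\begin{Cor}\label{cor:strict}
Let $0<\epsilon_2<\epsilon_3<1$ and $1/(3-\rho)<\epsilon_1<1$. If
\begin{align}
(2-\rho)\,D(\epsilon_2\|\epsilon_3)<(1-\rho)\,\epsilon_2,\label{cond}
\end{align}
then $C>R^\star=\Ci_1$.
\end{Cor}

The proof is in Appendix \ref{app:strict}. Its idea is to hide a few erased positions among the received ones that the two masks share. For fixed $\epsilon_3$, condition (\ref{cond}) holds for all $\epsilon_2$ slightly below $\epsilon_3$, because the left side is quadratic in $\epsilon_3-\epsilon_2$ and the right side is linear. For example, the corollary applies at $(\epsilon_1,\epsilon_2,\epsilon_3)=(0.5,0.4,0.5)$.

\section{Conclusions}

For honest-but-curious users with $1$-privacy and all erasure probabilities, we found the wiretapped OT capacity to within a factor of $\frac98$, and to within one bit per packet. Against an eavesdropper who knows Bob's erasure pattern, we found it exactly. We have not found the exact binary capacity against an uninformed Eve when $0<\epsilon_2<\epsilon_3$ and $1/(3-\rho)<\epsilon_1<1$. Corollary \ref{cor:strict} shows that it cannot equal $R^\star$ throughout that region.

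\appendices

\section{Analysis of the Protocol of Theorem \ref{th:gen}}\label{app:gen}

We use a form of the distributed leftover hash lemma of Wullschleger \cite{Wul}. As before, $P(A|O)$ denotes a conditional probability mass function evaluated at the realized values.

\begin{Lem}\label{lem:hash}
Let $\psi_0,\psi_1$ be independent uniformly random functions into $\{0,1\}^k$, independent of $(A_0,A_1,O)$. Suppose that, with probability at least $1-\xi$,
\begin{align*}
P(A_0|O)\le2^{-k-s},\qquad P(A_1|O)\le2^{-k-s},\qquad P(A_0,A_1|O)\le2^{-2k-s}.
\end{align*}
Then $(\psi_0(A_0),\psi_1(A_1))$ is within distance $\xi+2^{-s/2}$ of being uniform and independent of $(O,\psi_0,\psi_1)$. For $\psi_0(A_0)$ alone, the first inequality suffices.
\end{Lem}
\begin{IEEEproof}
Fix $O=o$. Let $\mu$ be the restriction of $P(\cdot,\cdot|o)$ to the pairs satisfying the inequalities, with total mass $|\mu|$ and marginals $\mu_0,\mu_1$. The mass that is mapped to a given output pair has mean $|\mu|2^{-2k}$. Input pairs that differ in both coordinates are mapped independently. So the variance of this mass is at most
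\begin{align*}
2^{-2k}\sum\mu^2+2^{-3k}\Big(\sum\mu_0^2+\sum\mu_1^2\Big)\le3\cdot2^{-4k-s}.
\end{align*}
Summing standard deviations over the $2^{2k}$ output pairs bounds the expected distance by $\frac{\sqrt3}{2}2^{-s/2}+1-|\mu|$. Now average over $o$. For one function, the variance is at most $2^{-2k-s}$ and there are $2^k$ outputs.
\end{IEEEproof}

Call a quantity \emph{negligible} if it is $O(\exp(-n^c))$ for some $c>0$. We use two facts, each valid outside an event of negligible probability. First, by Hoeffding's inequality, every conditional log-probability of the i.i.d.\ sequences below is within $\sigma/2$ of its mean. Second, for any message $M$ of fixed length $|M|$ and any $O$,
\begin{align}
P(M|O)\ge2^{-|M|-\sigma}.\label{leak}
\end{align}
Alice announces $O(\sigma)$ probabilities in Step 3. Their total length is $O(n^{5/6})=o(n)$. Given the rest of Bob's view, including $(B,Q^n,V^n,U^n)$, his coins are independent of everything else, so we omit them.

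\emph{An ideal experiment.}
Fix $B=b$. Let $(X,Y,Z,Q,V,U,U')^n$ be i.i.d.\ under $P_b$. In the ideal version of Steps 1--4, we set $M_{1-b}=\phi_{1-b}(U'^n)$, and Alice uses the correct sequences $V^n$, $U_b^n=U^n$ and $U_{1-b}^n=U'^n$. We claim that the real and ideal experiments are at negligible distance.

Consider a decoding step, and let $H$ be the conditional entropy that sets its hash length. Alice searches the sequences of conditional probability at least $2^{-nH-\sigma/2}$. There are at most $2^{nH+\sigma/2}$ of them, so a wrong one has the right hash with probability at most $2^{-\sigma/2}$. Every true hash is therefore decoded correctly, except with negligible probability.

It remains to compare the simulated string $M_{1-b}$ with $\phi_{1-b}(U'^n)$. By Lemma \ref{lem:hash} with $s=\sigma/2$, the initial bits of the latter are negligibly far from uniform, given $(X,Y,Z,Q,V,U)^n$ and the hash functions. Given these variables and the earlier bits, each later bit has the probability that Alice computes. Rounding adds at most $O(\sigma2^{-n^{1/6}})$ to the distance. This proves the claim, and we now work in the ideal experiment.

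\emph{Alice's view of Steps 1--4.}
The law of $(X,Q,V)^n$ does not depend on $b$. Given these sequences, $U_0^n$ and $U_1^n$ are independent, with laws determined by $P_0$ and $P_1$ respectively. Hence Alice's view is independent of $B$.

\emph{Bob's view of Steps 1--4.}
Let $O=(Y^n,Q^n,V^n,U^n,\phi,\phi_0,\phi_1)$. Let $M$ consist of $M_{1-b}$ and the announced probabilities, so that $|M|=nH(U'|X,Q,V)+o(n)$. Then $(O,M)$ determines Bob's view of Steps 1--3. By (\ref{leak}),
\begin{align*}
P(V^n,U'^n|O,M)\le\frac{P(U'^n|O)}{P(M|O)}\le2^{-n[H(U'|Y,Q,V,U)-H(U'|X,Q,V)]+o(n)}=2^{-nR_1+o(n)}.
\end{align*}
The equality uses the Markov chains $U-(Y,Q,V)-U'$ and $U'-(X,Q,V)-Y$. By Lemma \ref{lem:hash}, $T_{1-b}$ is negligibly far from being uniform and independent of Bob's view.

\emph{Eve's view of Steps 1--4.}
Now let $O=(Z^n,Q^n,\phi,\phi_0,\phi_1)$. Let $M$ consist of $\phi(V^n)$, $M_0$, $M_1$ and the announced probabilities. Since $U$ and $U'$ are independent given $(X,Q,V)$, we have $|M|=nH(V,U,U'|X,Q)+o(n)$. By (\ref{leak}),
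\begin{align*}
P(V^n,U^n,U'^n|O,M)\le2^{-nR_4+o(n)}.
\end{align*}
For the pair $(V^n,U'^n)$, we use
\begin{align*}
P(V^n,U'^n|O,M)\le\frac{P(V^n,U'^n,M_b|O)}{P(M|O)}.
\end{align*}
The numerator is the sum of $P(V^n,u^n,U'^n|Z^n,Q^n)$ over all $u^n$ with $\phi_b(u^n)=\phi_b(U^n)$. With the sequences fixed, its mean over $\phi_b$ is at most
\begin{align*}
P(V^n,U^n,U'^n|Z^n,Q^n)+2^{-nH_b}P(V^n,U'^n|Z^n,Q^n).
\end{align*}
By Markov's inequality, the numerator exceeds $2^\sigma$ times this value with negligible probability. Since $|M|-nH_b=nH(V,U'|X,Q)+o(n)$, we get
\begin{align*}
P(V^n,U'^n|O,M)\le2^{o(n)}\big(2^{-nR_4}+2^{-nR_3}\big).
\end{align*}
Exchanging the roles of $U$ and $U'$ gives the same bound for $(V^n,U^n)$, with $R_2$ in place of $R_3$. By Lemma \ref{lem:hash}, for each $b$, the pair $(T_0,T_1)$ is negligibly far from being uniform and independent of Eve's view.

\emph{Steps 5 and 6.}
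The same analysis applies to the short run, so the users agree on $\kappa$ and it is secret from Eve. Neither run depends on $(K_0,K_1,\Theta)$. The following statements therefore hold up to negligible distance.
\begin{itemize}
\item Bob recovers $K_\Theta$, because its mask is $T_{\Theta\oplus J}=T_B$.
\item Bob's view is independent of $K_{\bar\Theta}$, because its mask $T_{1-B}$ is a one-time pad for him.
\item Alice's view is independent of $\Theta$, because her view of the two runs is independent of $(B,\Theta)$ and she then receives only $B\oplus\Theta$.
\item Eve's view is independent of $(K_0,K_1,\Theta)$, because $\kappa,T_0,T_1$ are jointly uniform given the inputs, $B$ and her view of the two runs.
\end{itemize}
Since $k=O(n)$, the bound (\ref{cont}) turns these statements into (\ref{sec}).

\section{Proof of Corollary \ref{cor:strict}}\label{app:strict}

We add a label, called \emph{mixed}, to the construction of Section \ref{sec:low}, and take $Z$ alone as Eve's output. Given this label, Bob's symbol is erased with a small probability $\lambda$. For both values of $b$, he sets $U=S$. He sets $V=X$ if he received the symbol, and otherwise draws $V$ as a uniform bit. Let $r_3$ and $r_4$ be the values of $R_3$ and $R_4$ conditioned on this label. We first show that, for small $\lambda>0$,
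\begin{align}
\gamma:=\rho r_3+(1-\rho)r_4-(1-\lambda)\epsilon_3>0.\label{gain}
\end{align}

Condition on the mixed label. Let $N=X\oplus V$, let $\Pi$ be the indicator of $Z=\er$, and let $\nu=\Pr[U=0,U'=1]$. Each of $X$ and $V$ is uniform and independent of $(N,U,U',\Pi)$. For any $A$,
\begin{align}
I(A;X)-I(A;Z)=I(A;X|Z)-I(A;Z|X).\label{ident}
\end{align}

We start with the first term on the right. If $U=1$ or $U'=1$, then $X=V$. Hence
\begin{align*}
I(V,U';X|Z)&\ge\Pr[\Pi=1,U'=1]=(1-\lambda-\nu)\epsilon_3+\nu\epsilon_2,\\
I(V,U,U';X|Z)&=(1-\lambda)\epsilon_3+\nu\epsilon_2+\epsilon_2\Pr[U=U'=0]\big(1-H(N|U=U'=0)\big).
\end{align*}
The event $N=1$ has probability $\lambda/2$ and forces $U=U'=0$. The event $N=U=U'=0$ has probability $(\lambda/2)^2/(1-\lambda/2)=O(\lambda^2)$. The last summand above is therefore $\epsilon_2\lambda/2+o(\lambda)$.

For the second term in (\ref{ident}), we compare the conditional laws of $\Pi$ with the Bernoulli law of parameter $\epsilon_3$. Since $\Pr[\Pi=1|N=0]=\epsilon_3-O(\lambda)$, this gives
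\begin{align*}
I(V,U';Z|X)&=I(N;\Pi)\le\tfrac\lambda2D(\epsilon_2\|\epsilon_3)+O(\lambda^2),\\
I(V,U,U';Z|X)&=I(U;\Pi)\le\lambda D(\epsilon_2\|\epsilon_3).
\end{align*}
In the weighted sum, the terms in $\nu$ cancel because $\epsilon_2=\rho\epsilon_3$. We are left with
\begin{align*}
\gamma\ge\frac\lambda2\Big[(1-\rho)\epsilon_2-(2-\rho)D(\epsilon_2\|\epsilon_3)\Big]+o(\lambda).
\end{align*}
By (\ref{cond}), we can fix $\lambda>0$ for which (\ref{gain}) holds.

Now give the mixed label probability $w$, and each of the labels $0,1$ probability $m$. The common and unused labels then have probabilities $p-m-w(1-\lambda)$ and $\epsilon_1-m-w\lambda$. The choice is admissible whenever these numbers are nonnegative. For both values of $b$,
\begin{align*}
R_3&=\big(p-m-w(1-\lambda)\big)\epsilon_3+m\epsilon_2+wr_3,\\
R_4&=\big(p-w(1-\lambda)\big)\epsilon_3+m\epsilon_2+wr_4,
\end{align*}
and so
\begin{align}
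\rho R_3+(1-\rho)R_4=p\epsilon_3+w\gamma.\label{weighted}
\end{align}

Let $m^\star=p/(2-\rho)$. The hypotheses give $0<m^\star<\min\{p,\epsilon_1\}$ and $R^\star=m^\star\epsilon_3$. At $(m,w)=(m^\star,0)$, (\ref{four}) gives $R_3=R_4/2=R^\star$, while $R_1=m^\star>R^\star$ and $R_2=p\epsilon_3>R^\star$. The function $R_4-2R_3$ is affine in $(m,w)$, with slope $2\epsilon_3-\epsilon_2>0$ in $m$. For small $w>0$, there is thus a feasible $m=m^\star+O(w)$ with $R_4=2R_3$. By continuity, $R_1$ and $R_2$ still exceed $R^\star$. By (\ref{weighted}),
\begin{align*}
R_3=\frac{R_4}{2}=R^\star+\frac{w\gamma}{2-\rho}>R^\star.
\end{align*}
Theorem \ref{th:gen} now gives $C>R^\star$.

\end{document}
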